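# On Cycling and Memory in Ritter's Method for Parametric Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Ritter's method of 1981 passes a degenerate critical value by adding, deleting and exchanging single constraints, with priority for additions. We study it on strictly convex problems with linearly independent active gradients. Contrary to its finiteness theorem, the method cycles on an integer example with four constraints, the least possible number in this class. No deterministic selection rule that reads only the current working set, slacks, multipliers and objective value removes the defect. Every such rule cycles on a problem with nine constraints. If it is also given $N$ memory states, it cycles on a problem with fewer than $16N^2$ constraints. On the other hand, always deleting the most recently added candidate prevents cycling throughout this class.

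**AMS (MOS) Subject Classification:** 90C31, 90C20, 90C49

**Key Words:** Parametric programming, Quadratic programming, Degeneracy, Cycling, Pivot rules

## Significance and Explanation

A parametric quadratic program is solved by following its optimal solution from one critical value of the parameter to the next. If several constraints change status at the same value, a search for the next working set is needed. It is natural to add a violated constraint whenever there is one, and to delete a constraint only when there is none.

In the simplex method, cycling is prevented by a rule that needs no record of earlier steps. We show that the search just described has no such rule, even if the rule may use the exact current primal and dual solution in any way. For strictly convex problems with independent active gradients, it is enough to record the order in which the constraints entered.

## 1. Introduction

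Ritter [10] gave an algorithm for convex quadratic programs whose linear term and right hand side depend linearly on a parameter. At a degenerate critical value it prefers additions to deletions and, following Bland [2], selects the candidate of smallest index. The main theorem of [10] asserts that the algorithm is finite. Ritter's work is still cited as a way of handling degeneracy [11]. Our statements refer to the 1981 report.

We ask whether this theorem holds, either for the smallest index rule or for any rule of a similar kind. Throughout, the Hessian is positive definite and the active gradients are linearly independent. Linear programs are therefore not concerned.

The theorem turns out to fail with four constraints. Our main result is that it fails for *every* deterministic rule that is a function of the current working set, slacks, multipliers and objective value. To be finite for $m$ tied constraints, a rule with this information needs more than $\sqrt m/4$ memory states. Such a bound also holds if Ritter's ratio test is omitted, which gives the add-and-remove pattern of Meyer's hinge algorithm [7]. We complement these results by proving that last-in-first-out deletion makes Ritter's scheme finite, however the added constraints are chosen.

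Cycles of particular pivoting methods are well known. Stickney and Watson [12] found cycles of single principal pivots, and Curtis, Han and Robinson [3] give a strictly convex example for block pivots. Arseneau and Best [1] report cycling of a parametric method that has no safeguard, and avoid it by solving an auxiliary quadratic program. Such examples leave open the possibility of a better selection rule. Indeed, without the priority and the ratio test, Murty's smallest index rule [8] is finite on our class and uses no memory; Schmelzer [11] applies it at critical values.

Disser, Loho, Maat and Mosis [4] classify pivot rules by their information and memory, and bound the running time of rules based on rankings. We use a model of this kind. Here, however, the rule reads exact values, and the conclusion is that it does not terminate at all.

Our proof duplicates constraints, a device familiar from lower bounds for random pivoting (see e.g. [5]). It then averages over renumberings and rescalings, under which a deterministic rule selects all candidates equally often. Last-in-first-out rules for the simplex method are due to Zhang [13]. Our finiteness proof is also related to the recursion over fixed constraints used by Hungerländer and Rendl [6].

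Section 2 describes the method at one critical value. Section 3 contains the example and an enlarged version of it. Section 4 treats general selection rules and ends with the main theorem.

## 2. Statement of the problem and preliminary results

Consider

$$\min\left\{(c+tq)'x+\tfrac12x'Cx \;\middle|\; a_i'x\le b_i+tp_i \text{ for all } i\right\}, \tag{2.1}$$

where $C$ is symmetric positive definite. Let $t_0$ be a critical value at which the active gradients are linearly independent. Denote by $E$ the set of active constraints with positive multiplier, and by $T$ the set of those with zero multiplier. We call $T$ a *tie* of size $m=|T|$. The working sets at $t_0$ are the sets $E\cup J$ with $J\subseteq T$, and we identify them with $J$. We write $J+k$ and $J-l$ for insertion and removal of an index.

For a given $J$, the derivatives $h$ and $u_i$ of the solution and the multipliers with respect to $t$ satisfy

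$$Ch+q+\sum_{i\in E\cup J}u_ia_i=0,\qquad a_i'h=p_i\quad(i\in E\cup J).$$

The derivative of the $i$-th slack is $s_i=p_i-a_i'h$. Eliminating $h$ and $u_E$ leaves the following system for $s,u\in\mathbb R^T$:

$$s=r+Gu,\qquad s_i=0\ \ (i\in J),\qquad u_i=0\ \ (i\notin J). \tag{2.2}$$

Here $r$ and $G$ do not depend on $J$. The matrix $G$ is a Schur complement of $(a_i'C^{-1}a_j)_{i,j\in E\cup T}$ and hence is positive definite. We denote the unique solution by $s(J),u(J)$ and speak simply of slacks and multipliers. The set $J$ is *feasible* if $s(J)\ge0$.

Every pair $(G,r)$ with $G$ symmetric positive definite occurs. It describes the tie at $t_0=0$ of

$$\min\left\{\tfrac12x'G^{-1}x-t\,r'G^{-1}x \;\middle|\; x\ge0\right\},\qquad -1\le t\le1. \tag{2.3}$$

In this problem the primal and dual solution belonging to $J$ is $t\,s(J),\ t\,u(J)$.

*Ritter's scheme* repeats the following steps.

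**Step 1.** If $J$ is not feasible, select $k$ with $s_k(J)<0$, replace $J$ by $J+k$ and repeat Step 1.

**Step 2.** If $u(J)\ge0$, stop. Otherwise select $l$ with $u_l(J)<0$.

**Step 3.** Compute

$$\theta=\min\left\{\frac{s_i(J)}{s_i(J)-s_i(J-l)}\;\middle|\; i\notin J,\ s_i(J-l)<s_i(J)\right\},$$

with $\min\emptyset=\infty$. If $\theta$ is finite, let $k$ attain the minimum. Replace $J$ by

- $J-l$ if $\theta>1$ (deletion),
- $J-l+k$ if $0<\theta\le1$ (exchange),
- $J+k$ if $\theta=0$ (null addition),

and return to Step 1.

When the scheme stops, $E\cup J$ is optimal for $t$ slightly larger than $t_0$.

If smallest indices are selected, this is the algorithm of [10, Section 4] at $t_0$. The candidates in Steps 1 and 2 form the sets $I_{1j}$ and $I_{2j}$ of that paper. Independence of the gradients gives $w\ne0$ there, positive definiteness gives $\omega<0$, and our $\theta$ is the quotient $\tau_0/\sigma_0$.

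The *plain scheme* is obtained by always passing to $J-l$ in Step 3.

Up to a constant, the objective function of (2.3) at $t=1$ is

$$F(s)=\tfrac12(s-r)'G^{-1}(s-r).$$

The *view* at $J$ is the tuple $(J,\,s(J),\,u(J),\,F(s(J)))$. Its *candidates* are the indices with negative slack or, if there are none, those with negative multiplier.

A *selection rule with $N$ states* assigns to each of its $N$ states, and each view that has candidates, one of these candidates and a new state. It is called at every selection in Steps 1 and 2. The rule may depend on $m$, and it need not be continuous, measurable or computable. For $N=1$ we call it *memoryless*. Examples are all fixed index orders and the choice of the most negative slack or multiplier. In our counterexamples the index $k$ in Step 3 is unique whenever it is used.

For $B\subseteq T$ put

$$\varphi(B)=\min\{F(s)\mid s\ge0,\ s_i=0\text{ for } i\in B\}.$$

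**Lemma 1**

i) $s(J)$ is the unique minimizer of $F$ among the vectors vanishing on $J$.

ii) If $J$ is feasible and $B\subseteq J$, then $\varphi(B)\le F(s(J))$. Equality holds if and only if $u_i(J)\ge0$ for all $i\in J\setminus B$.

iii) In Step 3 we have $F(s(J-l))<F(s(J))$ and $s_l(J-l)>0$. A deletion gives a feasible set, and a null addition changes neither $s$ nor $u$. In an exchange the point

$$\hat s=(1-\theta)s(J)+\theta s(J-l)$$

is nonnegative, vanishes on $J-l+k$, and satisfies $F(\hat s)<F(s(J))$.

**Proof:** By (2.2), $\nabla F(s(J))=u(J)$. Thus i) and ii) follow from the optimality conditions for a strictly convex function.

Since $u_l(J)\neq0$, part i) gives $F(s(J-l))<F(s(J))$. By convexity,

$$0>u(J)'\bigl(s(J-l)-s(J)\bigr)=u_l(J)\,s_l(J-l),$$

so $s_l(J-l)>0$. If $\theta=0$, then $s_k(J)=0$, and $s(J),u(J)$ also solve (2.2) for $J+k$. The other claims follow from the definition of $\theta$ and the convexity of $F$. ∎

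**Lemma 2**

If $m\le3$, Ritter's scheme stops for every starting set and all selections.

**Proof:** An infinite run contains infinitely many deletions or exchanges. By Lemma 1 it suffices to show that the first feasible set after an exchange at $J$ has a smaller value of $F$ than $J$.

For $J_1=J-l+k$ we have $F(s(J_1))\le F(\hat s)$. Suppose that $J_1$ is not feasible and that $J_2=J_1+k'$ comes next. The segment from $\hat s$ to $s(J_1)$ contains a point vanishing on $J_2$. Hence $F(s(J_2))\le F(\hat s)<F(s(J))$, and it remains to show that $J_2$ is feasible.

If it is not, then $m=3$, $J=\{l\}$, and the slack of $l$ is negative at $J_1$ or at $J_2$. The convex set $\{s\mid F(s)<F(s(J))\}$ contains $s(J_1)$, $s(J_2)$ and $s(J-l)$. Since $s_l(J-l)>0$, it then contains a point with $s_l=0$. This contradicts Lemma 1 i). ∎

## 3. Basic properties of a cycling example and its enlargement

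For $-1\le t\le1$ consider

$$\min\left\{\tfrac12x'x+t\,q'x\;\middle|\;Lx\ge0\right\},\qquad
L=\begin{pmatrix}1&0&0&0\\1&1&0&0\\2&4&1&0\\-1&-2&-2&1\end{pmatrix},\quad
q=\begin{pmatrix}1\\1\\5\\1\end{pmatrix}. \tag{3.1}$$

At $t_0=0$ all four constraints are tied, and

$$G=LL'=\begin{pmatrix}1&1&2&-1\\1&2&6&-3\\2&6&21&-12\\-1&-3&-12&10\end{pmatrix},\qquad
r=-Lq=\begin{pmatrix}-1\\-2\\-11\\12\end{pmatrix}.$$

Each row of the following table is checked by substitution in (2.2).

| $J$ | $s(J)'$ | $u(J)'$ |
|---|---|---|
| $\{2,4\}$ | $(-9,0,-1,0)/11$ | $(0,-16,0,-18)/11$ |
| $\{1,2,4\}$ | $(0,0,-7,0)/5$ | $(9,-13,0,-9)/5$ |
| $\{2,3,4\}$ | $(-13,0,0,0)/15$ | $(0,-24,1,-24)/15$ |
| $\{1,2,3,4\}$ | $(0,0,0,0)$ | $(13,-25,7,1)$ |
| $\{1,3,4\}$ | $(0,25,0,0)/53$ | $(14,0,-29,-97)/53$ |
| $\{1,4\}$ | $(0,13,29,0)/9$ | $(-2,0,0,-11)/9$ |
| $\{4\}$ | $(1,8,17,0)/5$ | $(0,0,0,-6)/5$ |
| $\emptyset$ | $(-1,-2,-11,12)$ | $(0,0,0,0)$ |
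| $\{1\}$ | $(0,-1,-9,11)$ | $(1,0,0,0)$ |
| $\{1,2\}$ | $(0,0,-5,9)$ | $(0,1,0,0)$ |
| $\{1,2,3\}$ | $(0,0,0,-1)$ | $(10,-19,5,0)$ |

**Lemma 3**

Started at $t=-1$, the algorithm of [10] cycles on (3.1) at $t=0$.

**Proof:** For $t<0$ the set $\{2,4\}$ has positive multipliers, and the other two slacks are positive. It is therefore the only possible starting set, and the first critical value is $0$. There constraints 1 and 3 are added. The table now gives

$$\{1,2,3,4\}\to\{1,3,4\}\to\{1,4\}\to\{4\}\to\{1\}\to\{1,2\}\to\{1,2,3\}\to\{1,2,3,4\}. \tag{3.2}$$

The first three steps are deletions, because all slacks outside the new set are positive. At $\{4\}$ the quotients of Step 3 for $i=1,2,3$ are

$$\tfrac16,\qquad\tfrac49,\qquad\tfrac{17}{72}, \tag{3.3}$$

so 4 is exchanged for 1. The last three steps are additions. ∎

The error in [10] is in Lemma 8 of that paper, according to which a step from a feasible set gives a feasible set. Case 3 of its proof takes the point found by the ratio test to be the solution for the new working set. In the example that point is $\hat s=(0,1,1,2)'$, whereas $s(\{1\})=(0,-1,-9,11)'$.

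A rule has a choice at only three sets of (3.2), namely $\{1,3,4\}$, $\{1,4\}$ and $\{1\}$. It stays on the cycle by selecting 3, 1 and 2, respectively. We now replace these three constraints by many near copies, so that most candidates continue the cycle.

Let $K_2,K_3\ge1$ and $K_4=1$. For Ritter's scheme let $K_1\ge1$, and for the plain scheme let $K_1=0$. The new index set $T$ is the union of the classes

$$T_a=\{(a,i)\mid 1\le i\le K_a\},\qquad a=1,\dots,4.$$

In the rest of this section $F$, $G$, $r$, $s(\cdot)$ and $u(\cdot)$ refer to (3.1). For $z\in\mathbb R^T$ and $w\in\mathbb R$ put

$$\bar s=\Bigl(\sum_i z_{1i},\ w,\ \sum_i z_{3i},\ z_{41}\Bigr)',$$

and for rational $\varepsilon>0$ define

$$F_\varepsilon(z)=\min_w\Bigl[F(\bar s)+\frac1{2\varepsilon}\sum_i(z_{2i}-w)^2+\sum_{a\in\{1,3\}}\sum_i\Bigl(\varepsilon\, i\,z_{ai}+\frac{\varepsilon^2}2z_{ai}^2\Bigr)\Bigr]. \tag{3.4}$$

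The bracket is a strictly convex quadratic function of $(z,w)$. Hence, up to a constant,

$$F_\varepsilon(z)=\tfrac12(z-r_\varepsilon)'G_\varepsilon^{-1}(z-r_\varepsilon)$$

for a rational pair $(G_\varepsilon,r_\varepsilon)$ with $G_\varepsilon$ positive definite.

For $J\subseteq T$ let $z$ and $v=\nabla F_\varepsilon(z)$ be the slacks and multipliers of this enlarged tie. Form $\bar s$ with the minimizing $w$, and put $\bar u=\nabla F(\bar s)$.

The *type* of $J$ is the set $S\subseteq\{1,2,3,4\}$ defined as follows. It contains $a\in\{1,3,4\}$ if and only if $T_a\subseteq J$. It contains 2 if and only if $J$ meets $T_2$. We call $J$ *simple* if it omits at most one index of $T_1$ and at most one index of $T_3$.

**Lemma 4**

Let $J$ have type $S$. Then $\bar s=s(S)+O(\varepsilon)$ and $\bar u=u(S)+O(\varepsilon)$ as $\varepsilon\to0$. Moreover:

i) If $a\in S$ and $a\ne2$, every index of $T_a$ has multiplier $\bar u_a+O(\varepsilon)$.

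ii) If $a\neq2$ and $(a,i)$ is the only omitted index of $T_a$, its slack is $\bar s_a$. For $j\ne i$ the multiplier of $(a,j)$ is $\varepsilon(j-i)-\varepsilon^2\bar s_a$.

iii) If $a\in\{1,3\}$ and exactly two indices $(a,i),(a,j)$ of $T_a$ are omitted, the slack of $(a,i)$ is $\frac12\bigl(\bar s_a+(j-i)/\varepsilon\bigr)$.

iv) If $2\notin S$, every index of $T_2$ has slack $\bar s_2$. If $J$ contains $\nu\ge1$ indices of $T_2$, these have multiplier $\bar u_2/\nu$, and the others have slack $-\varepsilon\bar u_2/\nu$.

**Proof:** Differentiation of (3.4) gives

$$v_{ai}=\bar u_a+\varepsilon i+\varepsilon^2z_{ai}\ \ (a=1,3),\qquad v_{2i}=\frac{z_{2i}-\bar s_2}{\varepsilon},\qquad \sum_i v_{2i}=\bar u_2,\qquad v_{41}=\bar u_4 .$$

Since $z$ vanishes on $J$ and $v$ vanishes outside $J$, statements i) to iv) follow.

Besides $\bar s=r+G\bar u$, we obtain one equation for each class.

- For $a\in\{1,3,4\}\cap S$ it is $\bar s_a=0$.
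- For $a\in\{2,4\}\setminus S$ it is $\bar u_a=0$.
- For $a=2\in S$ it is $\bar s_2+\varepsilon\bar u_2/\nu=0$.
- For $a\in\{1,3\}\setminus S$ it is $\bar u_a+\varepsilon\iota+\varepsilon^2\bar s_a/d=0$. Here $d$ is the number of omitted indices $(a,i)$, and $\iota$ is the mean of the corresponding $i$.

At $\varepsilon=0$ this linear system for $(\bar s,\bar u)$ is the nonsingular system (2.2) for $S$. This proves the first assertion. ∎

There are finitely many sets $J$, so a single small $\varepsilon$ serves for all sign conclusions below. We call the following selections *exits*.

| | Working set | Selected index | Number of such sets |
|---|---|---|---|
| (a) | type $\{1,3,4\}$ | $(4,1)$ | $1$ |
| (b) | simple, type $\{1\}$ | the omitted index of $T_3$ | $K_3$ |
| (c) | simple, type $\{1,4\}$ (Ritter's scheme only) | $(4,1)$ | $K_3$ |

**Lemma 5**

For sufficiently small $\varepsilon$ the following holds for either scheme.

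i) For $t<0$, problem (2.3) with data $(G_\varepsilon,r_\varepsilon)$ has a unique optimal working set, independent of $t$. At $t=0$ every run from this set reaches $T$.

ii) The sets in (a), (b) and (c) have at least $K_3+1$, $K_2+1$ and $K_1+1$ candidates, respectively.

iii) A run from $T$ that takes no exit never stops.

**Proof:** All signs are read from the table of slacks and multipliers by means of Lemma 4.

Let $J^-$ consist of all indices except $(3,K_3)$ and, if $K_1\ge1$, $(1,K_1)$. Its type is $\{2,4\}$ for Ritter's scheme and $\{1,2,4\}$ for the plain scheme. All multipliers in $J^-$ and all slacks outside it are negative. Multiplied by $t<0$ they become positive, so $J^-$ is the unique optimal working set for $t<0$. At the types $\{1,2,4\}$ and $\{2,3,4\}$ the one remaining slack is negative. Hence the omitted indices are added at $t=0$, which proves i).

For ii) and iii) we examine the simple sets of the seven types in (3.2).

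*Type $\{1,2,3,4\}$.* Since $\bar u_2<0$, the omitted indices of $T_2$ have positive slack. The candidates are the indices in $J\cap T_2$. Removing one gives type $\{1,2,3,4\}$ or $\{1,3,4\}$, with all slacks outside the new set positive. The step is therefore a deletion.

*Type $\{1,3,4\}$.* The set is feasible, and its candidates form $T_3\cup T_4$. Removing an index of $T_3$ gives a simple set of type $\{1,4\}$ with all outside slacks positive. The only other selection is exit (a).

*Type $\{1,4\}$.* The set is feasible. If $(3,i)$ is omitted, the candidates are the indices of $T_1\cup T_4$ and the $(3,j)$ with $j<i$. The latter are treated at the end of the proof. Removing an index of $T_1$ gives a simple set of type $\{4\}$ with all outside slacks positive. Selecting $(4,1)$ is exit (c) in Ritter's scheme. In the plain scheme it gives a simple set of type $\{1\}$.

*Type $\{4\}$* (Ritter's scheme only). The set is feasible. The candidates are $(4,1)$ and, for $a=1,3$, the $(a,j)$ with $j<i$, where $(a,i)$ is the omitted index of $T_a$. The latter are again treated at the end. If $(4,1)$ is selected, the quotients of Step 3 for the omitted indices of $T_1,T_2,T_3$ tend to the numbers (3.3). So the omitted index of $T_1$ enters by an exchange, and the new set is simple of type $\{1\}$.

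*Type $\{1\}$.* The indices with negative slack are those of $T_2$ and the omitted index of $T_3$. Adding an index of $T_2$ gives a simple set of type $\{1,2\}$. The other selection is exit (b).

*Type $\{1,2\}$.* The omitted index of $T_3$ has negative slack, and $(4,1)$ has positive slack. The next set is simple of type $\{1,2\}$ or $\{1,2,3\}$.

*Type $\{1,2,3\}$.* Only $(4,1)$ has negative slack. The next type is $\{1,2,3,4\}$.

It remains to consider the selection of $l=(a,j)$ at type $\{1,4\}$ or $\{4\}$ when $(a,i)$ is omitted and $j<i$. The set $J-l$ has the same type as $J$. By Lemma 4, its slack at $(a,i)$ is negative and all its other outside slacks are positive. Ritter's scheme therefore exchanges $l$ for $(a,i)$. The plain scheme deletes $l$ and must then add $(a,i)$. In both cases the result is a simple set of the same type as $J$.

Thus a run without exits keeps returning to simple sets of the listed types, and every set it meets has a candidate. ∎

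## 4. Selection rules with and without memory

The number of exits depends on $K_3$ only, while $K_1$ and $K_2$ can be made large. The next lemma turns this count into a statement about deterministic rules.

Let $\Gamma$ be the group of $m\times m$ matrices that are a product of a permutation matrix and a diagonal matrix with positive rational diagonal. For $P\in\Gamma$ let $\pi_P$ be the permutation for which $Pe_i$ is a multiple of $e_{\pi_P(i)}$, where $e_i$ is the $i$-th unit vector.

Given any tie $(G,r)$, we call $(PGP',Pr)$ its *copy* under $P$. By (2.2), the view $V=(J,s,u,f)$ of the original corresponds to the view

$$PV=\bigl(\pi_P(J),\ Ps,\ (P')^{-1}u,\ f\bigr)$$

of the copy. Signs and the quotients of Step 3 are preserved. Hence $\pi_P$ carries the runs of either scheme on the original bijectively to its runs on the copy.

The diagonal matrices form an abelian normal subgroup of finite index in $\Gamma$. By von Neumann [9], a group with such a subgroup is amenable. That is, there is a finitely additive probability measure $\mu$, defined on all subsets of $\Gamma$, with $\mu(XQ)=\mu(X)$ for all $X\subseteq\Gamma$ and $Q\in\Gamma$.

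**Lemma 6**

Let a tie and a selection rule with $N$ states be given. For $\alpha=1,\dots,n$ let $J_\alpha$ be a set with $d_\alpha$ candidates, one of which is $i_\alpha$. Suppose that

$$N\sum_{\alpha=1}^n\frac1{d_\alpha}<1 .$$

Then there is $P\in\Gamma$ such that, on the copy under $P$, the rule does not select $\pi_P(i_\alpha)$ at $\pi_P(J_\alpha)$ for any $\alpha$ in any state.

**Proof:** Fix a state of the rule and a view $V=(J,s,u,f)$ with $d\ge1$ candidates. For each candidate $i$ let $X_i$ be the set of all $P\in\Gamma$ for which the rule, in this state, selects $\pi_P(i)$ on the view $PV$. These $d$ sets partition $\Gamma$.

Let $i\ne j$ be candidates. Put $\lambda=s_j/s_i$ if $J$ is not feasible, and $\lambda=u_i/u_j$ otherwise. Then $\lambda>0$. We use the lemma only for rational ties, where $\lambda$ is rational; for real ties, allow real diagonal entries in $\Gamma$. Define $Q\in\Gamma$ by

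$$Qe_i=\lambda e_j,\qquad Qe_j=\lambda^{-1}e_i,\qquad Qe_k=e_k\quad(k\ne i,j).$$

In the first case $u_i=u_j=0$, and in the second $s_i=s_j=0$. In both cases $QV=V$. It follows that

$$(PQ)V=PV,\qquad \pi_{PQ}(i)=\pi_P(j)$$

for every $P$. Thus $X_i=X_jQ$, and each of the $d$ sets has measure $1/d$.

Apply this to every state and every $J_\alpha$. The matrices $P$ that violate the assertion form a set of measure at most $N\sum_\alpha1/d_\alpha<1$. ∎

We now turn to the positive result. Keep $J$ as a list, initially in any order, and append each entering index at the end. *Last-in-first-out deletion* selects in Step 2 the last entry of the list that has a negative multiplier.

**Lemma 7**

With last-in-first-out deletion, Ritter's scheme stops for every tie, every starting list and all choices of $k$ in Steps 1 and 3.

**Proof:** Suppose that a run is infinite. Then indices are removed infinitely often, by deletions or exchanges. Let $\rho$ be the smallest position of the list at which this happens infinitely often. From some step on, the first $\rho-1$ entries form a fixed set $B$, none of whose elements is removed again.

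After that step, consider a removal of $l$ from position $\rho$, at the feasible set $J$. Let $l'$ be the next index removed from position $\rho$. All entries behind $l$ have nonnegative multipliers, so Lemma 1 ii) gives $F(s(J))=\varphi(B+l)$. We claim that

$$\varphi(B+l')<\varphi(B+l). \tag{4.1}$$

*Case 1: $l$ is not the last entry.* Its successor moves to position $\rho$ and stays there until it is removed. So the successor is $l'$. We have $B+l'\subseteq J$, and the index $l\in J\setminus(B+l')$ has a negative multiplier. Lemma 1 ii) gives (4.1).

*Case 2: $J=B+l$ and the step is an exchange.* The entering index $k$ takes position $\rho$, so $l'=k$. By Lemma 1 iii), $\varphi(B+k)\le F(\hat s)<F(s(J))$.

*Case 3: $J=B+l$ and the step is a deletion.* The new set $B$ is feasible. Until the next removal only null additions occur, and these do not change the multipliers. The next index removed therefore belongs to $B$. By the choice of $B$, this case does not occur.

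Thus (4.1) holds along an infinite sequence of indices, which is impossible because $T$ is finite. ∎

The lemmas combine to give our main result.

**Theorem**

Consider ties of problems (2.1) with positive definite $C$ and linearly independent active gradients, and selection rules as defined in Section 2.

i) The algorithm of [10] cycles on problem (3.1), which has four variables and four constraints. For ties of size at most three, Ritter's scheme stops under all selections.

ii) Let $m\ge(8N+1)(2N-1)$. For every selection rule with $N$ states there is a problem (2.3), with rational data and $m$ variables, on which Ritter's scheme cycles. The optimal working set of this problem is unique for $t<0$, and the run from that set never passes $t=0$, whatever the initial state of the rule. In particular, every memoryless rule cycles for $m=9$, and a rule that is finite for all ties of size $m$ has more than $\sqrt m/4$ states.

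iii) For the plain scheme such a problem exists whenever $m\ge4N^2$.

iv) With last-in-first-out deletion, Ritter's scheme stops at every tie. This can be realized by a selection rule with at most $3\,m!$ states.

**Proof:** Part i) follows from Lemmas 2 and 3.

For ii) take the enlarged tie with

$$K_3=2N-1,\qquad K_1=4NK_3-1,\qquad K_2=m-K_1-K_3-1\ge4NK_3 .$$

Apply Lemma 6 to its exits. By Lemma 5 ii), the hypothesis follows from

$$\frac N{K_3+1}+\frac{NK_3}{K_1+1}+\frac{NK_3}{K_2+1}<\frac12+\frac14+\frac14=1 .$$

We obtain a rational copy on which the rule takes no exit in any state. By Lemma 5 i) and iii), the run reaches $T$ at $t=0$ and never stops. Since there are finitely many pairs of a working set and a state, it cycles.

For iii) take $K_1=0$, $K_3=2N-1$ and $K_2=m-2N\ge2NK_3$. Only the exits (a) and (b) are present, and

$$\frac N{K_3+1}+\frac{NK_3}{K_2+1}<\frac12+\frac12=1.$$

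The same argument applies.

Part iv) follows from Lemma 7. The state is the list at the previous call, which the rule updates by comparing it with the current set $J$. The number of lists is $\sum_{j=0}^m m!/j!\le3\,m!$. ∎

Parts ii) and iii) do not cover randomized rules, or rules that also read the matrix data, such as steepest edge. The least number of states of a finite rule for Ritter's scheme lies between $\sqrt m/4$ and $3\,m!$. We have not determined its order.

## References

[1] Arseneau, L. and Best, M. J. (1999). Resolution of degenerate critical parameter values in parametric quadratic programming. Report CORR 99-47, University of Waterloo.

[2] Bland, R. G. (1977). New finite pivoting rules for the simplex method. Math. Oper. Res. 2, pp. 103-107.

[3] Curtis, F. E., Han, Z. and Robinson, D. P. (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. Comput. Optim. Appl. 60, pp. 311-341.

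[4] Disser, Y., Loho, G., Maat, M. and Mosis, N. (2025). Lower bounds for ranking-based pivot rules. arXiv:2512.16684.

[5] Friedmann, O., Hansen, T. D. and Zwick, U. (2011). Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. Proc. 43rd ACM Symposium on Theory of Computing, pp. 283-292.

[6] Hungerländer, P. and Rendl, F. (2015). A feasible active set method for strictly convex quadratic problems with simple bounds. SIAM J. Optim. 25, pp. 1633-1659.

[7] Meyer, M. C. (2013). A simple new algorithm for quadratic programming with applications in statistics. Comm. Statist. Simulation Comput. 42, pp. 1126-1139.

[8] Murty, K. G. (1974). Note on a Bard-type scheme for solving the complementarity problem. Opsearch 11, pp. 123-130.

[9] von Neumann, J. (1929). Zur allgemeinen Theorie des Masses. Fund. Math. 13, pp. 73-116.

[10] Ritter, K. (1981). On parametric linear and quadratic programming problems. Technical Summary Report 2197, Mathematics Research Center, University of Wisconsin-Madison.

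[11] Schmelzer, T. (2026). cvxcla: an operator-based critical line algorithm for the exact mean-variance frontier. arXiv:2612.22982.

[12] Stickney, A. and Watson, L. (1978). Digraph models of Bard-type algorithms for the linear complementarity problem. Math. Oper. Res. 3, pp. 322-333.

[13] Zhang, S. (1991). On anti-cycling pivoting rules for the simplex method. Oper. Res. Lett. 10, pp. 189-192.
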